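# Privacy-Preserving Distributed Estimation at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the Fisher information leaked about the $k$-th observation can decay in distributed estimation of a fixed parameter $\theta\in\mathbb R^n$. Ke, Wang and Zhang obtained leakage $O(k^{-\chi})$ with error $O(k^{-a})$ for $1\le\chi<2-2a$. For independent observations with bounded moments of order above two, a one-bit algorithm is constructed that keeps any one of these guarantees and, at Lebesgue-almost every $\theta$, has leakage $O(e^{-k^\gamma})$ for any prescribed $\gamma<1-2a$. The constants in this bound depend on $\theta$.

Matching lower bounds are proved for all finite-alphabet algorithms without shared secrets, when the noise is Gaussian, the measurement matrices are deterministic, and some sensor cannot identify $\theta$ alone. In this setting, for every $\chi>1$, a decreasing error rate $r_k$ is compatible with leakage $O(k^{-\chi})$ almost everywhere if and only if $\sum_k\sqrt{\ln k}/(k^{3/2}r_k)<\infty$. The criterion does not involve $\chi$. The exact error exponents for leakage $e^{-k^\gamma}$ are also found. Finally, among algorithms with error $O(k^{-a})$ everywhere and worst-case leakage $O(k^{-\chi})$, where $1\le\chi<2-2a$, the set where leakage fails to decay superpolynomially has least possible Hausdorff dimension $n-1+2a/(2-\chi)$.

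## I. Introduction

Sensors that cannot identify a parameter individually must exchange messages, and an eavesdropper can use these messages to learn about their observations. Fisher information measures this leakage [3]. Since observations accumulate, later ones can be protected better than earlier ones.

Ke, Wang and Zhang [1] call this property dynamically enhanced privacy. Their algorithm sends one bit per link per step. By Theorem 5 of [1], it achieves

$$
\text{leakage }O(k^{-\chi}),\qquad \text{almost sure error }O(k^{-a}),\qquad 1\le\chi<2-2a. \tag{1}
$$

Within this family, a larger $\chi$ forces slower convergence, and $\chi$ stays below $2$.

Existing lower bounds do not decide whether this is necessary at a given parameter. The privacy-preserving Cramér–Rao bound [2] concerns unbiased estimators, and the differential privacy bounds in [4], [5] concern worst-case risk.

Related work suggests that typical parameters behave differently. Rounding makes an estimate replicable unless the parameter is near a cell boundary [6]–[8], and stable statistics can be released privately [9]. At a fixed sample size, a chaining argument shows that some parameters must remain unstable [7]. Cover [10] showed that discarding a null set of parameters can make an otherwise impossible sequential test possible. These works do not determine the joint decay of error and Fisher information along an infinite transcript.

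Three questions arise. How far can (1) be improved at almost every parameter? What is the exact limit over all algorithms? How large must the exceptional set be?

This paper answers them. The constructions use the known rounding idea, and the main work lies in the lower bounds. Those hold for finite-alphabet algorithms without shared secrets in the Gaussian model of Assumption 3. The contributions are as follows.

1. All polynomial privacy levels $\chi>1$ have the same optimal rates at almost every parameter, given by a series test. Error $O(k^{-1/2}(\ln k)^{3/2+\varepsilon})$ is compatible with all these levels at once for every $\varepsilon>0$. For $\varepsilon=0$, it is compatible with none of them (Theorem 4).
2. A trade-off between exponents reappears at leakage $e^{-k^\gamma}$. Error $O(k^{-a})$ is possible almost everywhere exactly when $a<1/(2+2\gamma)$. If the eavesdropper knows all other observations, the condition becomes $a<(1-\gamma)/2$ (Theorem 5).
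3. Any guarantee in (1) can be kept at every parameter while leakage becomes superpolynomially small outside a set of dimension $n-1+2a/(2-\chi)$. No smaller dimension is possible (Theorem 6).

Section II states the problem and Section III gives the algorithms. Sections IV and V analyze their privacy and convergence. Section VI proves the exact trade-offs, Section VII gives an example, and Section VIII concludes.

### Notation

$|F|$ is the cardinality of a finite set or the Lebesgue measure of a subset of $\mathbb R$. "Null" and "almost every" refer to Lebesgue measure, and "a.s." refers to the probability $\mathbb P_\theta$. The symbols $\dim$ and $\mathcal H^s$ denote Hausdorff dimension and measure. Put $T_j=\{2^{j-1}+1,\dots,2^j\}$. Positive constants $c,C$ may change between lines. Constants may depend on $\theta$ unless a supremum over $\theta$ is displayed.

## II. Preliminaries and problem formulation

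### A. Network and observation model

Sensors $1,\dots,N$ communicate over a graph $G_k$ at time $k$. Sensor $i$ observes

$$
y_{i,k}=H_{i,k}\theta+w_{i,k}\in\mathbb R^{m_i}.
$$

**Assumption 1.** An irreducible homogeneous Markov chain selects $G_k$ from finitely many undirected graphs whose union is connected.

**Assumption 2.** The $H_{i,k}$ and $w_{i,k}$ are mutually independent, are independent of the graphs, and have uniformly bounded moments of some order $\rho>2$. Moreover, $\mathbb Ew_{i,k}=0$, the means $\bar H_i=\mathbb EH_{i,k}$ are known to all sensors, and $Q=\sum_i\bar H_i^\top\bar H_i$ is invertible.

The next assumption is added only for lower bounds.

**Assumption 3.** $H_{i,k}=\bar H_i$, $w_{i,k}\sim\mathcal N(0,I)$, and $\bar H_1v=0$ for some $v\ne0$. Normalize $v$ by $\sum_i\|\bar H_iv\|^2=1$.

**Remark 1.** If every $\bar H_i$ were injective, the sensors could remain silent and leak nothing. Hence a condition such as $\bar H_1v=0$ is needed for any lower bound.

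### B. Algorithms and privacy metrics

Each sensor has private randomness, independent of everything else. At time $k$, it sends each current neighbour a symbol from a finite alphabet, whose size may depend arbitrarily on $k$. It also forms an estimate $\hat\theta_{i,k}$. Both are measurable functions of its randomness and of the observations, neighbour sets and symbols it has seen so far. This class contains the algorithm of [1].

Let $S^K$ consist of all graphs and symbols up to time $K$. For a conditional mass function $p(s\mid y)$, the trace of the Fisher information is

$$
\operatorname{tr}\mathcal I(y)=\sum_{s:\,p(s\mid y)>0}\frac{\|\nabla_yp(s\mid y)\|^2}{p(s\mid y)}.
$$

It is set to $+\infty$ if $p$ is not locally Lipschitz in $y$, so a jump does not count as zero leakage.

**Definition 1.** The marginal and conditional leakages at time $k$ are

$$
\begin{aligned}
\ell_k(\theta)&=\sum_i\sup_K\mathbb E_\theta\operatorname{tr}\mathcal I_{S^K}(y_{i,k}),\\
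L_k(\theta)&=\sum_i\sup_K\mathbb E_\theta\operatorname{tr}\mathcal I_{S^K}(y_{i,k}\mid\text{all other observations}).
\end{aligned}
$$

The metric in (1) is $\ell_k$. In [1], it is bounded through conditional Fisher information. Both metrics account for all future transmissions.

### C. Problem of interest

An algorithm *achieves $(r_k,\epsilon_k)$ at $\theta$ in $\ell$* if

$$
\max_i\|\hat\theta_{i,k}-\theta\|=O(r_k)\ \text{ a.s.},\qquad \ell_k(\theta)=O(\epsilon_k).
$$

The definition for $L$ is the same. The problem is to find the pairs achievable at almost every $\theta$, and the least size of the exceptional set.

## III. Privacy-preserving algorithm design

### A. A block quantizer

Fix an odd $C^1$ function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$ and $|\psi|\le2$. Given a block $T$ of times, a cell width $\tau$ and a margin $\Delta$, sensor $i$ computes, coordinate by coordinate,

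$$
\bar y=\frac1{|T|\Delta}\sum_{t\in T}\psi(\Delta y_{i,t}),\qquad
z=\operatorname{round}\Big(\frac{\bar y+\Delta d}{\tau}\Big). \tag{2}
$$

It then projects each coordinate of $z$ onto $[-\lceil\tau^{-2}\rceil,\lceil\tau^{-2}\rceil]$.

The coordinates of the privacy noise $d$ are fresh and independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density, taken from [3], has Fisher information $\pi^2$. The truncation by $\psi$ is a standard device from robust estimation [14].

The stage parameters will satisfy

$$
\tau_j\to0,\qquad \sum_j\frac{\Delta_j}{\tau_j}<\infty,\qquad \frac{2^j\Delta_j^2}{j}\to\infty. \tag{3}
$$

Then $\tau_j\ge\Delta_j\ge2^{-j/2}$ for large $j$, so a stage-$j$ output of (2) takes $O(j)$ bits.

**Algorithm 1.** Start from zero estimates. For $j=1,2,\dots$, perform the following steps.

- **Privacy preservation.** At time $2^j$, sensor $i$ applies (2) with $(T_j,\tau_j,\Delta_j)$ and obtains a word $z_{i,j}$.
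- **Information fusion.** Divide $T_{j+1}$ into $N$ rounds of length $\lfloor2^j/N\rfloor$. At the start of a round, each sensor writes the stage-$j$ words it knows into a table of fixed length $O(j)$. Whenever a link is active, it sends the next bit of the table on that link. Unused slots carry a fixed bit.
- **Estimate update.** During $T_{j+2}$, a sensor that knows all stage-$j$ words outputs $Q^{-1}\sum_l\bar H_l^\top\tau_jz_{l,j}$. Any other sensor keeps its previous estimate.

**Remark 2.** The data rate is one bit per link per step, and no bound on $\|\theta\|$ is needed. Unlike the algorithm of [1], Algorithm 1 uses a decoder and requires every sensor to know all the $\bar H_l$.

### B. A refinement for the marginal metric

Let $\Gamma$ equal $9/20$ on $[0,1/4]$, equal $11/20$ on $[3/4,1]$, and be linear in between. Given bits $u_0,u_1,\dots,u_R$, put $\bar u=R^{-1}\sum_{t=1}^Ru_t$. Their *vote* is a random bit $W$ with

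$$
\mathbb P(W=1\mid u)=\Gamma(\bar u)+\sum_{t=1}^R\Big[\Gamma\Big(\bar u+\frac{u_0-u_t}{R}\Big)-\Gamma(\bar u)\Big]. \tag{4}
$$

By Lemma A.3, this is a valid probability, and for i.i.d. inputs $W$ is independent of each single $u_t$ with $t\ge1$. Such independence is called perfect sample privacy in [11]. The correction in (4) uses replace-one differences of jackknife type [15].

**Algorithm 2.** Given $0<a<1/2$, set

$$
\tau_j=2^{-aj},\quad \Delta_j=\tau_j/j^2,\quad B_j=\lceil j^52^{2aj}\rceil,\quad R_j=\lfloor2^{(1-2a)j}/j^8\rfloor.
$$

Encode each coordinate of the output of (2) by a Gray code, in which consecutive integers differ in one bit. Run Algorithm 1, but form each bit of $z_{i,j}$ as the majority of $j$ votes, with ties resolved as $0$.

The inputs of a vote are the values of that bit when (2) is applied to $R_j+1$ blocks of size $B_j$:

- The block for $u_0$ consists of the earliest unused odd times.
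- The other $R_j$ blocks consist of unused even times in $T_j$.

No observation is used twice. Stage $j$ has $O(j^2)$ votes. It therefore uses $o(2^j)$ even times, and only odd times

$$
k=O(j^72^{2aj})=o(2^j). \tag{5}
$$

The algorithm starts at a stage after which $R_j\ge1$ and all these blocks are available by time $2^j$.

## IV. Privacy analysis

Let $\mathcal X$ be the set of $\theta$ such that, for infinitely many $j$, some coordinate of some $\bar H_i\theta$ lies within $3\Delta_j$ of the thresholds $\tau_j(\mathbb Z+\frac12)$.

**Theorem 1.** Suppose Assumptions 1 and 2 and condition (3) hold. Then $\mathcal X$ is null, and Algorithm 1 has the following properties for $k\in T_j$.

a) For every $\theta$,
$$
\ell_k(\theta)\le L_k(\theta)\le4\pi^2\Big(\sum_im_i\Big)4^{-j}\Delta_j^{-2}.
$$

b) For $\theta\notin\mathcal X$, $L_k(\theta)=O(\exp(-c2^j\Delta_j^2))$.

c) For $\theta\notin\mathcal X$, a.s. for all large $k$, replacing one observation $y_{i,k}$ by an arbitrary vector changes no transmitted bit.

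*Proof.* Within a fixed ball, a nonzero row of $\bar H_i$ contributes at stage $j$ a union of $O(1/\tau_j)$ slabs of thickness $O(\Delta_j)$. A zero row contributes nothing once $3\Delta_j<\tau_j/2$. By (3) and the Borel–Cantelli lemma, $\mathcal X$ is null.

Given all other observations, the transcript depends on $y_{i,k}$ only through $\bar y+\Delta_jd$. Each coordinate of $\bar y$ has derivative at most $1/|T_j|$ in the corresponding coordinate of $y_{i,k}$. Data processing gives, for all values of the observations,

$$
\operatorname{tr}\mathcal I_{S^K}(y_{i,k}\mid\text{all other observations})\le\frac{\pi^2m_i}{|T_j|^2\Delta_j^2}. \tag{6}
$$

The conditional mass functions are $C^1$ with bounded gradients. They can thus be differentiated under the expectation over the other observations. The inequality $\|\mathbb E\nabla p\|^2/\mathbb Ep\le\mathbb E(\|\nabla p\|^2/p)$ then gives $\ell_k\le L_k$. This proves a).

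Let $\mathcal E_j$ be the event that $\|\bar y-\bar H_i\theta\|_\infty\le\Delta_j$ for every sensor at stage $j$. By Lemma A.1,

$$
\mathbb P_\theta(\mathcal E_j^c)=O(\exp(-c2^j\Delta_j^2)), \tag{7}
$$

which is summable by (3).

Take $\theta\notin\mathcal X$ and $j$ large. On $\mathcal E_j$, the word $z_{i,j}$ is the same for every value of $d$ and after any change of $\bar y$ by at most $\Delta_j$ per coordinate. The left side of (6) therefore vanishes on $\mathcal E_j$. Its right side is bounded in $j$, so (7) gives b).

Finally, replacing one observation changes each coordinate of $\bar y$ by at most $4/(|T_j|\Delta_j)$. This is at most $\Delta_j$ for large $j$. Since a.s. $\mathcal E_j$ holds for all large $j$, c) follows. ∎

**Remark 3.** Part c) concerns arbitrary changes of an observation, so it is meaningful for discrete data as well.

**Remark 4.** Running the algorithm on $y_{i,k}-\bar H_i\vartheta$ and adding $\vartheta$ to the estimates translates $\mathcal X$ by $\vartheta$. If a public offset $\vartheta$ is drawn once from a density, each fixed $\theta$ is nonexceptional with probability one. The resulting bounds are conditional on $\vartheta$, and are not claimed after averaging over it.

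**Theorem 2.** Suppose Assumptions 1 and 2 hold, and each sensor's observations are identically distributed over time. If $\gamma>0$ and $0<a<1/(2+2\gamma)$, then Algorithm 2 satisfies $\ell_k(\theta)=O(e^{-k^\gamma})$ for almost every $\theta$.

*Proof.* The parameters satisfy (3), so $\mathcal X$ is null. Fix $\theta\notin\mathcal X$. Since $B_j\Delta_j^2\ge j$, Lemma A.1 shows that, for large $j$, the i.i.d. inputs of each vote take one fixed value with probability at least $0.9$.

An observation $y_{i,k}$ enters at most one vote $W$. The other votes and the graphs are jointly independent of $(W,y_{i,k})$. By data processing, it suffices to bound the Fisher information of $W$.

If $y_{i,k}$ is unused, or enters some $u_t$ with $t\ge1$, this information is zero by Lemma A.3.

Suppose it enters $u_0$ at stage $j$. Then

$$
\mathbb P(W=1\mid y_{i,k}=y)=\alpha+\beta\,\mathbb P(u_0=1\mid y_{i,k}=y)\in[\tfrac14,\tfrac34],
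$$

where $\alpha,\beta$ do not depend on $y$ and $|\beta|\le Ce^{-cR_j}$. As in (6), the gradient of the last probability has norm at most $\pi\sqrt{m_i}/(B_j\Delta_j)=O(1)$. Hence the information is $O(e^{-cR_j})$.

Since $2a\gamma<1-2a$, (5) gives $k^\gamma=o(R_j)$. The theorem follows. ∎

## V. Convergence analysis

The convergence guarantee has no exceptional set.

**Theorem 3.** Under the assumptions of Theorem 1 for Algorithm 1, or those of Theorem 2 for Algorithm 2, every $\theta\in\mathbb R^n$ satisfies

$$
\max_i\max_{k\in T_{j+2}}\|\hat\theta_{i,k}-\theta\|=O(\tau_j)\quad\text{a.s.}
$$

*Proof.* By Lemma A.2, a.s. every sensor receives every word at all large stages. It remains to show that $\tau_jz_{i,j}-\bar H_i\theta=O(\tau_j)$ a.s.

Let $\mu$ be a coordinate of $\bar H_i\theta$ and put $z^*=\lfloor\mu/\tau_j\rfloor$. If $|\bar y-\mu|\le\Delta_j$ and $j$ is large, then $2\Delta_j<\tau_j/2$ and the projection is inactive. So (2) returns $z^*$ or $z^*+1$. For Algorithm 1, (7) and the Borel–Cantelli lemma complete the proof.

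For Algorithm 2, the Gray codes of $z^*$ and $z^*+1$ agree in all positions but one. In each common position, every input bit is correct with probability at least $0.9$ for large $j$. By Lemma A.3, each vote is then correct with probability at least $21/40$.

Hoeffding's inequality bounds the probability of any wrong majority in these positions by $O(je^{-cj})$, which is summable. Either value of the remaining bit gives $z^*$ or $z^*+1$. ∎

## VI. Trade-off between privacy and convergence rate

Assumptions 1 and 2 hold throughout this section.

### A. A necessary and sufficient condition

Let $r_k>0$ be eventually nonincreasing with limit zero. Call a positive nondecreasing sequence $\lambda_k$ a *privacy profile* if, for large $k$, $\lambda_k\ge5\ln k$ and $\lambda_k/k^{\gamma_0}$ is nonincreasing for some fixed $\gamma_0<1$. Consider the condition

$$
\sum_{k}\frac{\sqrt{\lambda_k}}{k^{3/2}r_k}<\infty. \tag{8}
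$$

Grouping terms over the blocks $T_j$ shows that (8) is equivalent to convergence of $\sum\sqrt{\lambda_k/k}\,/r_k$ over powers of two.

**Theorem 4.** Let $\lambda_k$ be a privacy profile.

a) If (8) holds, Algorithm 1 can be tuned to have error $O(r_k)$ a.s. at every $\theta$ and $\sup_\theta L_k(\theta)=o(1/k)$. At almost every $\theta$, it also has $\ell_k(\theta)\le L_k(\theta)=O(e^{-p\lambda_k})$ for every $p>0$.

b) Under Assumption 3, if an algorithm achieves $(r_k,e^{-\lambda_k})$ in $L$ on a set that is not null, then (8) holds.

c) Under Assumption 3, if an algorithm achieves $(r_k,k^{-\chi})$ for some $\chi>1$, in either metric, on a set that is not null, then

$$
\sum_k\frac{\sqrt{\ln k}}{k^{3/2}r_k}<\infty. \tag{9}
$$

*Proof.* a) Take $\tau_j=r_{2^{j+2}}$ and $\Delta_j=\omega_j(\lambda_{2^j}/2^j)^{1/2}$. By (8), $\omega_j\to\infty$ can be chosen slowly enough that (3) holds. Now apply Theorems 1 and 3.

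For the converse statements, let $D_k(\theta,\theta')$ be the total variation distance between the laws of $S^k$ at $\theta$ and $\theta'$. Define

$$
\mathcal A_M=\{\theta:\mathbb P_\theta(\|\hat\theta_{1,k}-\theta\|\le Mr_k)\ge\tfrac34\text{ for all }k\}.
$$

The law of finitely many observations is continuous in $\theta$ in total variation. Thus $D_k$ is continuous and $\mathcal A_M$ is closed. Every parameter with almost sure error $O(r_k)$ belongs to $\mathcal A_M$ for some integer $M$. By Lemma B.1 c),

$$
\theta,\theta+\delta v\in\mathcal A_M,\quad|\delta|\|v\|>2Mr_k
\quad\Longrightarrow\quad D_k(\theta,\theta+\delta v)\ge\tfrac12. \tag{10}
$$

Indeed, the two balls of radius $Mr_k$ are disjoint, and each contains the estimate with probability at least $3/4$ under its own centre. Below, lines parallel to $v$ are identified with $\mathbb R$ through $x\mapsto\theta_0+xv$.

b) Put $h_k=\sqrt{\lambda_k/(2k)}$. If $|\delta|\le h_k$, then $t\delta^2\le\lambda_t/2$ for $t_0\le t\le k$, where $t_0$ is fixed. Suppose $L_t(\theta)=O(e^{-\lambda_t})$. The $t$-th term in Lemma B.1 b) is then $O(e^{-\lambda_t/4})=O(t^{-5/4})$. Hence, for some integer $M$, $\theta$ belongs to the closed set

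$$
\mathcal B_M=\{\theta:D_k(\theta,\theta+\delta v)\le M|\delta|\text{ for all }k\text{ and }|\delta|\le h_k\}. \tag{11}
$$

Some $\mathcal A_M\cap\mathcal B_M$ therefore has positive measure. By Fubini's theorem, its intersection with some line parallel to $v$ contains a compact set $F$ of positive length.

By (10) and (11), Lemma B.3 applies with $\eta_k=Mr_k$. It gives $\sum h_k/r_k<\infty$ over powers of two, which is (8).

c) We first consider a general leakage bound $\epsilon_t$. Put

$$
\xi_t=\sum_i(\bar H_iv)^\top w_{i,t},\qquad g_t^A(\theta)=\mathbb E_\theta[1_A\xi_t],\qquad A\in\sigma(S^k),\ t\le k.
$$

By Lemma B.1 a), every parameter with leakage $O(\epsilon_t)$ in either metric belongs to one of the closed sets

$$
\mathcal C_M=\{\theta:|g_t^A(\theta)|\le M\sqrt{\epsilon_t}\text{ for all }k,\ t\le k,\ A\in\sigma(S^k)\}.
$$

As before, some line parallel to $v$ meets some $\mathcal A_M\cap\mathcal C_M$ in a closed set $E$ of positive length. Lebesgue's density theorem gives a compact $F\subset E$ of positive length and an $h_*>0$ such that

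$$
|E\cap[x,x+h]|\ge h/2\qquad(x\in F,\ 0<h\le h_*).
$$

Choose integers $0\le m<k$ and $q\ge1$ such that $h_k:=\sqrt{q/k}/12\le h_*$. In the derivative $\sum_{t\le k}g_t^A$, bound the first $m$ terms by Lemma B.1 a) and the rest by Lemma B.2. Integrating and maximizing over $A$ gives

$$
D_k(x,x')\le|x-x'|\Big(\sqrt m+Me^{3q}\sum_{m<t\le k}\sqrt{\epsilon_t}+\sqrt k\,e^{-q}\Big) \tag{12}
$$

for all $x,x'\in F$ with $|x-x'|\le h_k$.

Now let $\epsilon_t=t^{-\chi}$. We may decrease $\chi$ so that $1<\chi<2$. Set $\kappa=(\chi-1)/8$, $m=0$ and $q=\lceil\kappa\ln k\rceil$. The sum in (12) is $O(k^{1/2-4\kappa})$, so the bracket is $O(k^{1/2-\kappa})$. Also $h_k\sim c\sqrt{\ln k/k}$.

Let $\mathcal K$ consist of the powers of two with $r_k\le k^{-(1-\kappa)/2}$. Lemma B.3 applies with $\eta_k=O(k^{-\kappa/2})$ and gives $\sum_{k\in\mathcal K}h_k/r_k<\infty$. For the other powers of two, $h_k/r_k=O(k^{-\kappa/2}\sqrt{\ln k})$, which is also summable. This proves (9). ∎

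**Remark 5.** Taking $\lambda_k=5\ln(k+1)$ in a) shows that (9) suffices for all polynomial privacy levels at once. By c), it is necessary for each single level $\chi>1$. Thus, under Assumption 3, the levels $\chi=1.01$ and $\chi=100$ permit exactly the same convergence rates at almost every parameter.

### B. Exponential privacy levels

**Theorem 5.** Suppose Assumption 3 holds, and let $a,\gamma>0$. The pair $(k^{-a},e^{-k^\gamma})$ is achievable at almost every $\theta$

a) in $L$ if and only if $a<(1-\gamma)/2$;

b) in $\ell$ if and only if $a<1/(2+2\gamma)$.

When the relevant inequality fails, every algorithm achieves the pair only on a null set.

*Proof.* For $\gamma<1$, part a) is Theorem 4 a), b) with $\lambda_k=k^\gamma$. For $\gamma\ge1$, apply Theorem 4 b) to an exponent $\gamma'\in(0,1)$ with $\gamma'\ge1-2a$.

Sufficiency in b) follows from Theorems 2 and 3. For necessity, it is enough to treat $a=1/(2+2\gamma)$. Suppose the pair is achieved on a set that is not null. Use (12) with $\epsilon_t=e^{-t^\gamma}$ and

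$$
m=\big\lceil k^{2a}(\ln k)^{-1/\gamma}\big\rceil,\qquad q=\lceil m^\gamma/8\rceil.
$$

The bracket in (12) is $\sqrt m+O(ke^{-m^\gamma/8})=o(k^a)$. Since $a\gamma-\frac12=-a$, we have $h_k\sim ck^{-a}/\sqrt{\ln k}$.

Lemma B.3, applied to all powers of two, now gives $\sum_jj^{-1/2}<\infty$. This is a contradiction. ∎

**Remark 6.** The two metrics therefore have different optimal exponents. Bounding marginal information by conditional information loses nothing in the polynomial criterion (9), but it cannot give the optimum at exponential levels.

### C. The size of the exceptional set

**Theorem 6.** Let $1\le\chi<2$, $0<a<1-\chi/2$ and $0\le\gamma<1-2a$. Put $b=\frac12\min\{2-\chi,1-\gamma\}$.

a) Algorithm 1 can be tuned to have error $O(k^{-a})$ a.s. at every $\theta$ and $\sup_\theta L_k(\theta)=O(k^{-\chi})$. Outside a set of dimension at most $n-1+a/b$, it also has
$$
\ell_k(\theta)\le L_k(\theta)=O(k^{-p}e^{-k^\gamma})\quad\text{for every }p>0.
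$$

Conversely, suppose Assumption 3 holds and an algorithm has error $O(k^{-a})$ a.s. at every $\theta$.

b) If $\sup_\theta\ell_k(\theta)=O(k^{-\chi})$, then
$$
\dim\{\theta:\ell_k(\theta)\ne o(k^{2a-2})\}\ge n-1+\frac{2a}{2-\chi}.
$$
The same holds with $L$ in place of $\ell$. For $\chi=1$, the uniform leakage hypothesis can be omitted.

c) If $\gamma>0$, then
$$
\dim\{\theta:L_k(\theta)\ne O(e^{-k^\gamma})\}\ge n-1+\frac{2a}{1-\gamma}.
$$

Thus the dimension in a) is optimal in $L$, and it is also optimal in $\ell$ when $\gamma=0$.

*Proof.* a) Take $\tau_j=2^{-aj}$ and $\Delta_j=j2^{-bj}$. Since $a<b\le1/2$, condition (3) holds. Theorem 3 gives the error rate. Theorem 1 gives both leakage bounds, because $2-2b\ge\chi$ and $2^j\Delta_j^2\ge j^2k^\gamma$ for $k\in T_j$.

Within a ball, the stage-$j$ slabs defining $\mathcal X$ can be covered by $O(\tau_j^{-1}\Delta_j^{1-n})$ balls of radius $\Delta_j$. For $s>a/b$, the series $\sum_j\Delta_j^s/\tau_j$ converges. Hence $\mathcal H^{n-1+s}(\mathcal X)=0$.

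For b) and c), we use the slicing inequality [16, Theorem 7.7]. For any $E\subset\mathbb R^n$ and $0\le s\le1$, it gives

$$
\int_{v^\perp}^*\mathcal H^s\big(E\cap(\theta_0+\mathbb Rv)\big)\,d\theta_0\le C\,\mathcal H^{n-1+s}(E).
$$

It therefore suffices to prove the bounds, without the term $n-1$, on every line parallel to $v$.

Fix such a line. It is covered by the closed sets $\mathcal A_M$ with $r_k=k^{-a}$. By Baire's theorem, one of them contains a closed dyadic interval $I$ with $|I|\le1$.

Let $\varrho_k$ be the smallest integer power of two exceeding $4Mk^{-a}/\|v\|$. Call the dyadic subintervals of $I$ of length $\varrho_k$ *cells*. By (10), points of $I$ at distance at least $\varrho_k/2$ satisfy $D_k\ge1/2$.

b) Define the continuous function

$$
V_k(x)=\max_{A\in\sigma(S^k)}\Big|\sum_{t\le k}g_t^A(x)\Big|.
$$

Lemma B.1 a) and the uniform leakage bound give $\sup_xV_k(x)\le Ck^{1-\chi/2}$. For $\chi=1$, the same lemma gives this without a leakage bound.

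The integral of $V_k$ over each cell is at least $1/2$. So the open set $U_k=\{V_k>1/(4\varrho_k)\}$ meets every cell in measure at least $ck^{-(1-\chi/2)}$. By Lemma B.4,

$$
\dim\limsup_kU_k\ge2a/(2-\chi).
$$

If the leakage at $x$ is $o(t^{2a-2})$, then Lemma B.1 a) gives $V_k(x)=o(k^a)$. Such an $x$ is outside $\limsup_kU_k$. This proves b).

c) Let $h_k$ be the largest integer power of two not exceeding $\sqrt{k^{\gamma-1}/2}$. For large $k$, $h_k\le\varrho_k/2$. Define the open set

$$
U_k=\{x:D_k(x,x+h_k)>h_k/(2\varrho_k)\}.
$$

Take a cell with left endpoint $x_0$, and any $u\in[0,h_k)$. The chain $x_0+u+lh_k$, for $0\le l\le\varrho_k/(2h_k)$, stays in the cell. Its endpoints satisfy $D_k\ge1/2$, so some step satisfies $D_k\ge h_k/\varrho_k$.

Hence the part of $U_k$ in the cell meets every residue class modulo $h_k$, and has measure at least $h_k$. Lemma B.4 gives $\dim\limsup_kU_k\ge2a/(1-\gamma)$.

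If $L_t(x)=O(e^{-t^\gamma})$, then (11) with $\lambda_k=k^\gamma$ gives $D_k(x,x+h_k)=O(h_k)$. Since $\varrho_k\to0$, such an $x$ is outside $\limsup_kU_k$. This proves c). ∎

**Remark 7.** Theorems 4 and 6 parallel the theorems of Khintchine and Jarník in Diophantine approximation, with quantizer thresholds in the role of rational numbers. The lower bounds do not assume that the algorithm uses thresholds. There is no conflict with [2], since the estimates here are not required to be unbiased.

## VII. An example

Let $n=2$, with deterministic matrices $\bar H_i=[1\ \ 0]$ for odd $i$ and $\bar H_i=[0\ \ 1]$ for even $i$, and standard Gaussian noise. Require error $O(k^{-1/4})$ a.s. at every parameter. The theorems give the following comparison.

| Result | Leakage | Parameters covered |
|---|---|---|
| [1, Theorem 5] | $\ell_k=O(k^{-\chi})$ for $\chi<3/2$ | All |
| Theorem 5 a) | $L_k=O(e^{-k^\gamma})$, possible exactly for $\gamma<1/2$ | Almost all |
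| Theorem 5 b) | $\ell_k=O(e^{-k^\gamma})$, possible exactly for $\gamma<1$ | Almost all |

By Theorem 6, the exceptional set for superpolynomial privacy has least possible dimension $3/2$. If worst-case leakage $O(k^{-1.3})$ is also required, the least possible dimension rises to $12/7$.

## VIII. Conclusion

At almost every parameter, one-bit distributed estimation can have superpolynomially small leakage at a rate within a logarithmic factor of $k^{-1/2}$. Under Assumption 3, this paper determines the admissible rates, the exponents at exponential privacy levels, and the least dimension of the exceptional set for superpolynomial privacy.

These improvements are asymptotic, and their constants depend on the parameter. For the marginal metric at exponential levels, the least exceptional dimension remains open. It is also open whether a decoder-free recursion can attain the same bounds.

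## Appendix A. Lemmas for the algorithms

**Lemma A.1.** Under Assumption 2, for each $\theta$ there are $c,\Delta_0>0$ such that (2) satisfies
$$
\mathbb P_\theta(\|\bar y-\bar H_i\theta\|_\infty>\Delta)\le2m_ie^{-c|T|\Delta^2}
$$
for all blocks $T$ and all $\Delta\le\Delta_0$.

*Proof.* For a coordinate $y$ of an observation, put $\tilde y=\psi(\Delta y)/\Delta$. Then

$$
|\tilde y|\le\min\{|y|,2/\Delta\},\qquad|\tilde y-y|\le\Delta^{\rho-1}|y|^\rho.
$$

The variances of the $\tilde y$ are bounded by some $V=V(\theta)$. Since $\rho>2$, their biases are at most $\Delta/2$ for small $\Delta$. Bernstein's inequality bounds the probability of a further deviation of $\Delta/2$ by

$$
2\exp\Big(-\frac{|T|\Delta^2/4}{2V+4/3}\Big).
$$

A union bound over the coordinates completes the proof. ∎

**Lemma A.2.** Under Assumption 1, a.s. for all large $j$, the fusion step delivers every stage-$j$ word to every sensor.

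*Proof.* By irreducibility and finiteness, a given edge of the union graph stays inactive for $t$ consecutive steps with probability at most $Ce^{-ct}$, from any initial state.

Divide each round into as many nearly equal pieces as there are bits in the table. The probability that some edge is inactive throughout some piece is $O(j\exp(-c2^j/j))$, which is summable. Otherwise, every table crosses every incident edge in every round, and $N$ rounds suffice by connectivity. ∎

**Lemma A.3.** The right side of (4) lies in $[1/4,3/4]$. For i.i.d. input bits, the following hold with absolute constants $c,C$.

a) For $t\ge1$, fixing $u_t$ at either value leaves $\mathbb P(W=1)$ equal to the unconditional mean $\mathbb E\Gamma(\bar u)$.

b) Suppose each input equals $u^*$ with probability at least $0.9$. Then $\mathbb P(W=u^*)\ge11/20-Ce^{-cR}$. Changing a fixed value of $u_0$ changes $\mathbb P(W=1)$ by at most $Ce^{-cR}$.

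*Proof.* The function $\Gamma$ is $1/5$-Lipschitz. Hence (4) differs from $1/2$ by at most $1/20+1/5=1/4$.

Fix $u_t$. The $s$-th summand in (4) compares $\Gamma$ before and after replacing $u_s$ by $u_0$. For $s\ne t$, it has mean zero. The $t$-th summand plus $\Gamma(\bar u)$ is $\Gamma$ evaluated at the average of the $R$ inputs other than $u_t$. This proves a).

The first claim of b) follows from a) and Hoeffding's inequality. For the second, let $U$ be a sum of $R-1$ inputs. The change equals

$$
R\,\mathbb E\Big[\Gamma\Big(\frac{U+1}R\Big)-\Gamma\Big(\frac UR\Big)\Big]\le\frac15\,\mathbb P\Big(\frac R4-1<U<\frac{3R}4\Big)\le Ce^{-cR}.\qquad∎
$$

## Appendix B. Lemmas for the lower bounds

Lemmas B.1 and B.2 use Assumption 3 and the notation $D_k,\xi_t,g_t^A$ of Section VI. The $\xi_t$ are independent standard Gaussian variables.

**Lemma B.1.** Every algorithm has the following properties.

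a) For $A\in\sigma(S^k)$ and $m,t\le k$,
$$
\frac d{dx}\mathbb P_{\theta+xv}(A)\Big|_{x=0}=\sum_{t\le k}g_t^A(\theta),\qquad
\Big|\sum_{t\le m}g_t^A(\theta)\Big|\le\sqrt m,
$$
and $|g_t^A(\theta)|^2\le\min\{1,\ell_t(\theta),L_t(\theta)\}$.

b) For every real $\delta$,
$$
D_k(\theta,\theta+\delta v)\le|\delta|\sum_{t\le k}\min\big\{1,e^{t\delta^2/2}\sqrt{L_t(\theta)}\big\}.
$$

c) The laws of $\hat\theta_{1,k}$ at $\theta$ and $\theta+\delta v$ have total variation distance at most $D_k(\theta,\theta+\delta v)$.

*Proof.* a) The likelihood ratio of $\theta+xv$ to $\theta$ is $\exp(x\sum_{t\le k}\xi_t-kx^2/2)$. Differentiation gives the identity. Cauchy–Schwarz gives the bounds $\sqrt m$ and $1$.

Suppose $\ell_t(\theta)<\infty$, and put $\varphi_i(y)=\mathbb P_\theta(A\mid y_{i,t}=y)$. Cauchy–Schwarz over the transcripts in $A$ gives $\|\nabla\varphi_i\|^2\le\operatorname{tr}\mathcal I_{S^k}(y_{i,t})$ almost everywhere. By Gaussian integration by parts,

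$$
g_t^A(\theta)=\sum_i(\bar H_iv)^\top\mathbb E_\theta\nabla\varphi_i.
$$

The normalization of $v$ now gives $|g_t^A|^2\le\ell_t$. Conditioning on the other observations gives the bound by $L_t$ in the same way.

b) Let $\mathbb P^{t,s}$ use the parameter $\theta+\delta v$ before time $t$, the parameter $\theta+sv$ at time $t$, and $\theta$ afterwards. Here $s$ lies between $0$ and $\delta$. As in a), $|\partial_s\mathbb P^{t,s}(A)|\le1$.

The likelihood ratio of $\mathbb P^{t,s}$ to $\mathbb P_\theta$ has second moment at most $e^{t\delta^2}$. The function $\varphi=\mathbb P(A\mid\text{all observations})$ does not depend on the parameter. If $L_t(\theta)<\infty$, integration by parts and Cauchy–Schwarz give

$$
|\partial_s\mathbb P^{t,s}(A)|\le\mathbb E^{t,s}\Big(\sum_i\|\nabla_{y_{i,t}}\varphi\|^2\Big)^{1/2}\le e^{t\delta^2/2}\sqrt{L_t(\theta)}.
$$

Integrate in $s$ and sum over $t$.

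c) We use the rectangle property of communication protocols [17]. Let $Z_i$ consist of sensor $i$'s randomness and its observations up to time $k$. The event $\{S^k=s\}$ is the intersection of a condition on the graphs and conditions $Z_i\in\mathcal R_i(s)$. The $i$-th condition says that sensor $i$, given the incoming history in $s$, produces the outgoing symbols in $s$.

By independence, the law of $Z_1$ given $S^k=s$ is its law conditioned on $\mathcal R_1(s)$. Since $\bar H_1v=0$, this law is the same at both parameters. Thus $\hat\theta_{1,k}$ is obtained from $S^k$ by a common Markov kernel, and data processing applies. ∎

The next lemma is a Remez-type inequality.

**Lemma B.2.** Let $A\in\sigma(S^k)$, $0\le m<k$ and $g(x)=\sum_{m<t\le k}g_t^A(\theta_0+xv)$. Let $q\ge1$ be an integer and $I$ a closed interval of length $h=\sqrt{q/k}/12$. If $|g|\le\varepsilon$ on a closed subset of $I$ of measure at least $h/2$, then

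$$
\sup_I|g|\le e^{3q}\varepsilon+\sqrt k\,e^{-q}.
$$

*Proof.* A change of measure gives, for real $x$ and $\zeta$,

$$
g(x+\zeta)=\mathbb E_{\theta_0+xv}\Big[1_A\sum_{m<t\le k}(\xi_t-\zeta)\,\exp\Big(\zeta\sum_{t\le k}\xi_t-\frac{k\zeta^2}2\Big)\Big].
$$

The right side is entire in $\zeta$. Hence $g$ extends to an entire function, and for real $x,u$,

$$
|g(x+\mathrm iu)|\le(\sqrt k+k|u|)e^{ku^2/2}.
$$

Cauchy's estimate on a circle of radius $12h=\sqrt{q/k}$ yields

$$
\frac{|g^{(q)}(x)|}{q!}\le\frac{\sqrt k(1+\sqrt q)e^{q/2}}{(12h)^q}\le\frac{\sqrt k}{(3h)^q}.
$$

Choose $q$ nodes in the given subset, greedily from the left, with consecutive distances at least $h/(2q)$. This is possible because the first $q-1$ choices exclude measure less than $h/2$.

On $I$, the absolute values of the Lagrange basis polynomials sum to at most

$$
\sum_{l=1}^q\frac{(2q)^{q-1}}{(l-1)!(q-l)!}=\frac{4^{q-1}q^q}{q!}\le e^{3q}.
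$$

The interpolating polynomial is thus bounded by $e^{3q}\varepsilon$. The interpolation remainder is at most $h^q\sup|g^{(q)}|/q!\le\sqrt k\,3^{-q}$. ∎

**Lemma B.3.** Let $F\subset\mathbb R$ be compact with $|F|>0$, let $D_k$ be pseudometrics on $F$, and let $\mathcal K$ be a set of powers of two. Let $r_k,h_k>0$ satisfy $r_k\to0$ and $\limsup h_{2k}/h_k<1$. Suppose that, for all large $k\in\mathcal K$ and all $x,x'\in F$,

i) $D_k(x,x')\ge1/2$ if $|x-x'|\ge M'r_k$, where $M'$ is fixed;

ii) $D_k(x,x')\le\eta_k|x-x'|/r_k$ if $|x-x'|\le h_k$, where $\eta_k\to0$.

Then $\sum_{k\in\mathcal K}h_k/r_k<\infty$.

*Proof.* A *gap* is a bounded component of $\mathbb R\setminus F$. Choose a maximal $M'r_k$-separated set $x_1<\dots<x_P$ in $F$. By maximality, $P\ge|F|/(2M'r_k)$.

Suppose $[x_l,x_{l+1}]$ contains no gap longer than $h_k$. Its endpoints are then joined by a finite increasing chain in $F$ with steps at most $h_k$. By i), ii) and the triangle inequality,

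$$
\tfrac12\le\eta_k(x_{l+1}-x_l)/r_k.
$$

At most $2\eta_k\operatorname{diam}(F)/r_k$ indices $l$ have this property. So, for $k\in\mathcal K$ beyond some $k_0$, there are at least $c/r_k$ gaps longer than $h_k$.

Increase $k_0$ so that $h_k$ decreases geometrically along powers of two beyond it. Then

$$
c\sum_{\substack{k\in\mathcal K\\k\ge k_0}}\frac{h_k}{r_k}
\le\sum_{\text{gaps }J}\ \sum_{\substack{k\in\mathcal K,\ k\ge k_0\\h_k<|J|}}h_k
\le C\sum_{\text{gaps }J}|J|\le C\operatorname{diam}(F).\qquad∎
$$

The last lemma is an elementary case of mass transference [12], [13]. A proof is included for completeness.

**Lemma B.4.** Let $I$ be a closed dyadic interval with $|I|\le1$, and let $0<a<b$. Let $\varrho_k=O(k^{-a})$ be integer powers of two. Suppose that, for large $k$, an open set $U_k$ meets every dyadic subinterval of $I$ of length $\varrho_k$ in measure at least $ck^{-b}$. Then $\dim\limsup_kU_k\ge a/b$.

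*Proof.* Fix $0<s<a/b$, and let $\mu_0$ be Lebesgue measure on $I$. We construct measures $\mu_l$ of mass $|I|$, with dyadic step densities, such that $\mu_l(J)\le|J|^s$ for all dyadic $J\subset I$.

Let $K$ bound the density of $\mu_{l-1}$. Choose $k=k_l>k_{l-1}$ so large that this density is constant on dyadic cells of length $\varrho_k$, and

$$
K\varrho_kh^{-s}\le1,\qquad h=ck^{-b}/2.
$$

This is possible because $bs<a$. In each cell of positive mass, spread that mass uniformly over a finite union of closed dyadic intervals contained in both the cell and $U_k$, with total length at least $h$. Call the result $\mu_l$.

Dyadic intervals of length at least $\varrho_k$ keep their mass. Smaller ones satisfy

$$
\mu_l(J)\le K\varrho_k\min\{1,|J|/h\}\le K\varrho_kh^{-s}|J|^s\le|J|^s.
$$

The supports are nested compact sets. Any weak limit point $\mu$ is therefore a nonzero measure carried by $\bigcap_lU_{k_l}$, and it satisfies $\mu(J)\le C|J|^s$ for all intervals $J$. The mass distribution principle gives dimension at least $s$. Let $s\uparrow a/b$. ∎

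## References

[1] J. Ke, J. Wang and J.-F. Zhang, "Privacy-preserving distributed estimation with limited data rate," arXiv:2510.12549, 2025.

[2] J. Ke, J. Wang and J.-F. Zhang, "Privacy-preserving Cramér-Rao lower bound," arXiv:2511.05327, 2025.

[3] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," *Automatica*, vol. 99, 2019.

[4] L. P. Barnes, W.-N. Chen and A. Özgür, "Fisher information under local differential privacy," arXiv:2005.10783, 2020.

[5] T. T. Cai, Y. Wang and L. Zhang, "The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy," *Ann. Statist.*, vol. 49, 2021.

[6] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, "Reproducibility in learning," *Proc. STOC*, 2022.

[7] P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran, "List and certificate complexities in replicable learning," arXiv:2304.02240, 2023.

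[8] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye, "Replicability in high dimensional statistics," arXiv:2406.02628, 2024.

[9] C. Dwork and J. Lei, "Differential privacy and robust statistics," *Proc. STOC*, 2009.

[10] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, 1973.

[11] B. Rassouli, F. E. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[12] V. Beresnevich and S. Velani, "A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures," *Ann. of Math.*, vol. 164, 2006.

[13] H. Koivusalo and M. Rams, "Mass transference principle: From balls to arbitrary shapes," *Int. Math. Res. Not.*, 2021.

[14] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

[15] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

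[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[17] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.
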